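# The Cost of Troubleshooting Cost Clusters without Inside Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A troubleshooter must order repair actions so that a faulty device is fixed at the least expected cost. Ottosen and Jensen solved this problem in $O(n \lg n)$ time for a tree of cost clusters, assuming a single fault, independent actions, a free system test, and inside information for every cluster. We show that the same running time suffices without these assumptions if a factor $1+\varepsilon$ in the cost is allowed, for any fixed $\varepsilon>0$. Any of the clusters may lack inside information, the test may have a cost, and there may be several independent faults. The tree may be replaced by any AND/OR graph of bounded treewidth, which can also express dependent actions. Some loss is unavoidable: we prove that the exact problem is strongly NP-hard at treewidth two, even when all the original assumptions hold.

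## 1 INTRODUCTION

In decision theoretical troubleshooting, actions with known costs and success probabilities are tried until a device works. Without further structure it is optimal to sort the actions by probability over cost (Kadane and Simon, 1977). Langseth and Jensen (2001) added *cost clusters*, which are parts of the device that must be opened before the actions in them can be performed. A cluster has *inside information* if the device can be tested while the cluster is open. Ottosen and Jensen (2010) gave an optimal $O(n\lg n)$ algorithm under the following conditions:

(a) the clusters form a tree,
(b) every cluster has inside information,
(c) the system test is free,
(d) there is a single fault, and
(e) different actions address different faults.

Lín (2015) related several troubleshooting models to single-machine scheduling, where series-parallel precedence constraints can be handled exactly (Lawler, 1978). Dropping (b) or (c), however, makes the problem NP-hard (Lín, 2011). Actions must then be grouped between tests, and a cluster may be paid for many times.

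For nested clusters of this kind, the best published guarantees that we know of are constant factors. They come from the greedy analysis of min-sum set cover, which loses a factor 4 (Feige et al., 2004; Happach et al., 2022). In the closely related problem of testing a series system, Harris et al. (2025) obtain $5+\varepsilon$ for tree costs, and Segev and Shaposhnik (2022) give an approximation scheme for a single set-up cost. Dropping (a) leads to expanding search, for which Griesbach et al. (2023) give a $(2e+\varepsilon)$-approximation in general graphs and an approximation scheme in the Euclidean case.

In this paper we relax (a)–(e) and keep the running time. For fixed $\varepsilon$ and treewidth $k$, we compute a $(1+\varepsilon)$-optimal strategy deterministically in $O(n\lg n)$ time, however widely the costs and probabilities vary (Theorem 1). The method also gives an efficient approximation scheme for series testing (Theorem 2). Finally, we show that exact optimization becomes strongly NP-hard as soon as (a) is relaxed to treewidth two (Theorem 3).

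Several ingredients are borrowed. Restarting a search at shifted geometric times is the technique of Sitters (2014) for minimum latency problems, where it leads to running times of the form $n^{O(1/\varepsilon^2)}$. Skachkov and Dorn (2026) use shifted phases in an efficient scheme for Euclidean minimum latency. We also use tree contraction (Miller and Reif, 1985), approximate Pareto sets (Papadimitriou and Yannakakis, 2000), and rounded dynamic programming on balanced decompositions (see Lampis, 2014). The main new step is Proposition 1, which solves the subproblems of all phases together in $O(n\lg n)$ time.

## 2 PRELIMINARIES

An *access graph* is a loopless directed graph on a set $V$ of $n$ nodes, each of which is an AND node or an OR node. A set $X\subseteq V$ is *accessible* if it can be ordered so that each AND node of $X$ comes after all of its predecessors and each OR node of $X$ comes after at least one. These predecessors must lie in $X$. A union of accessible sets is accessible: concatenate the orders and keep first occurrences. We assume that $V$ is accessible and that the underlying undirected graph has treewidth at most $k$.

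A node $v$ has a *first-time cost* $a_v\ge0$, a *recurring cost* $b_v\ge 0$, and a *weight* $w_v\ge0$. We write $a(S)$, $b(S)$ and $w(S)$ for sums over $S$. A set $R\subseteq V$ of *required* nodes is given, normally the actions.

Let $\varphi(S)$ be the probability that we must continue after reaching the nodes in $S$. We put $\varphi(S)=0$ if $R\subseteq S$. Otherwise $\varphi$ has one of three forms.

**(S) Single fault.** $\varphi(S)=1-w(S)$, where $w(V)\le1$.

**(M) Multiple independent faults.** $\varphi(S)=1-\exp(-w_0-w(V\setminus S))$, where $w_0\ge0$.

**(T) Series testing.** $\varphi(S)=\exp(-w(S))$. Infinite weights are allowed here.

In (S), the weight of an action is its repair probability. For (M), suppose that the fault addressed by $\alpha$ is present with probability $\pi_\alpha<1$ and is removed by $\alpha$ with probability $\rho_\alpha$. With $u_\alpha=1-\pi_\alpha+\pi_\alpha\rho_\alpha$, take $w_\alpha=\ln(u_\alpha/(1-\pi_\alpha))$ and $w_0=-\sum_\alpha\ln u_\alpha$. Conditioning on the device being faulty only divides $\varphi$ by a constant. In (T), test $v$ passes independently with probability $\exp(-w_v)$, and we stop at the first failure. In all three cases $\varphi$ is non-increasing.

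**Definition 1.** *For a sequence $s=\langle X_1,\dots,X_p\rangle$ of accessible sets, called* rounds, *let*
$$S_j=X_1\cup\dots\cup X_j,\qquad T_j=a(S_j)+b(X_1)+\dots+b(X_j),$$
*with $S_0=\emptyset$ and $T_0=0$. The sequence is a* strategy *if $\varphi(S_p)=0$. Its* expected cost of repair *is*
$$\mathrm{ECR}(s)=\sum_{j=1}^p\varphi(S_{j-1})\,(T_j-T_{j-1}).$$

We write OPT for the least ECR and think of cost as time. If $S(t)$ is the union of the rounds with $T_j\le t$, then
$$\mathrm{ECR}(s)=\int_0^\infty\varphi(S(t))\,dt=\sum_{j=1}^p T_j\,\bigl(\varphi(S_{j-1})-\varphi(S_j)\bigr).\tag{1}$$

A tree cluster model becomes an access graph of treewidth one. Its nodes are the clusters and the actions, and each has its parent cluster as predecessor.

- An action $\alpha$ has $a_\alpha=C_\alpha$ and $b_\alpha=0$.
- The cost of opening and closing a cluster is its $a$-cost if it can stay open during a test, and its $b$-cost otherwise.
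- The $b$-cost of the root is the cost of the system test.

A round consists of the actions performed before the next test, together with their ancestors. Conversely, in any strategy we may keep only the new actions of each round and their ancestors. This changes no $\varphi(S_j)$ and increases no $T_j$, so by (1) it does not increase the ECR.

In a general access graph, an OR node is a cluster with alternative entrances, and an AND node is one that needs several covers removed. A fault that any of several actions will fix is a cost-free OR node that carries the weight of the fault and has these actions as predecessors. This is how we model dependent actions.

**Example 1.** *The root holds an action $\alpha$ with repair probability $0.4$. A cluster of cost $4$ without inside information holds $\beta_1$ and $\beta_2$, each with probability $0.3$. Every action costs $1$, and the test is free. Testing after each of $\alpha,\beta_1,\beta_2$ gives ECR $1+0.6\cdot5+0.3\cdot5=5.5$. Putting $\beta_1$ and $\beta_2$ in one round gives $1+0.6\cdot6=4.6$.*

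Arithmetic operations, including floor, exponential and logarithm, have unit cost. In model (S) with rational input, all numbers that we store have polynomial length. The $O$-notation hides factors that depend only on $\varepsilon$ and $k$.

## 3 THE SHIFTED PLAN ALGORITHM

Fix $0<\varepsilon\le1$ and put
$$m=\lceil12/\varepsilon\rceil,\qquad \eta=1/m,\qquad\theta=1+\eta,\qquad L=m^2 .$$
Let $\lambda_j=\eta\theta^j$ for $1\le j<L$, and let $\lambda_L=(\eta+2)\theta^L$.

**Definition 2.** *A* plan *$Y$ is a sequence of $L$ possibly empty rounds $Y_1,\dots,Y_L$, with $S_j(Y)$ and $T_j(Y)$ as in Definition 1. It* fits level *$i\in\mathbb Z$ if $T_j(Y)\le\theta^{i+j}$ for all $j$. Its* score *is*
$$F(Y)=\sum_{j=1}^L\lambda_j\,\varphi(S_j(Y)).$$

**Definition 3.** *A finite list of plans is* sufficient *if, for every level $i$ and every plan $Y$ that fits level $i$, it contains a plan $Y'$ that fits level $i+1$ and has $F(Y')\le\exp(2\eta)F(Y)$.*

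The algorithm executes plans for increasing levels. Each plan is costed as if nothing had been done before it, so the plans can be chosen independently.

**Algorithm 1** The shifted plan algorithm

1. Compute a sufficient list $\mathcal L$.
2. For each $i\in\mathbb Z$, let $Y^i$ have least score among the plans of $\mathcal L$ that fit level $i+1$.
3. For $r=0,\dots,L-1$, let $s_r$ be the concatenation of the plans $Y^i$ with $i\equiv r \pmod L$, in order of increasing $i$ and with repeated plans omitted. Let $U_r=\sum_{i\equiv r}\theta^{i+1}F(Y^i)$.
4. Return the $s_r$ with least $U_r$.

The empty plan fits every level, so $Y^i$ exists. The plan $\langle V,\emptyset,\dots,\emptyset\rangle$ has score zero and fits all high levels, so $F(Y^i)=0$ for large $i$. Hence each $s_r$ is a finite strategy and each $U_r$ is finite.

Suppose that the numbers $T_j$ and $F$ are known for the plans in $\mathcal L$. Sort the plans by the lowest level they fit, which is $-\infty$ for a plan of zero cost. Keep each plan whose score is below all earlier scores. A kept plan serves as $Y^i$ for an interval of levels and contributes one geometric series to $U_r$. Steps 2–4 therefore take $O(|\mathcal L|\lg|\mathcal L|)$ time.

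## 4 CORRECTNESS OF THE ALGORITHM

**Lemma 1.** $\mathrm{ECR}(s_r)\le U_r$.

*Proof.* A round costs no more in $s_r$ than in its own plan. Let $i\equiv r$. Since $\theta^L\ge1+\eta L\ge2$, the plans for lower levels cost at most
$$\sum_{q\ge1}\theta^{(i-qL+1)+L}=\frac{\theta^{i+1}}{1-\theta^{-L}}\le2\theta^{i+1}$$
in total. Thus $s_r$ has reached $S_j(Y^i)$ by time $\tau_{i,j}=\theta^{i+1}(\theta^j+2)$. This is also true if $Y^i$ is omitted as a repetition.

For $j<L$ we have $\tau_{i,j+1}-\tau_{i,j}=\theta^{i+1}\lambda_j$. Moreover,
$$0<\tau_{i+L,1}-\tau_{i,L}=\theta^{i+1}\bigl((\eta+2)\theta^L-2\bigr)\le\theta^{i+1}\lambda_L.$$
The points $\tau_{i,j}$ divide $(0,\infty)$ into intervals. On the interval starting at $\tau_{i,j}$, the integrand in (1) is at most $\varphi(S_j(Y^i))$. Summing over the intervals gives the result. □

**Lemma 2.** $\min_rU_r\le(1+\varepsilon)\,\mathrm{OPT}$.

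*Proof.* Let $S^*(t)$ be the set reached by time $t$ in an optimal strategy, and put $f_l=\varphi(S^*(\theta^l))$. Integrating over the intervals $[\theta^{l-1},\theta^l]$ gives
$$\mathrm{OPT}\ge\frac\eta\theta\sum_{l\in\mathbb Z}\theta^lf_l.$$

For a level $i$, define a plan $Y$ as follows. Its first round is $S^*(\theta^{i+1})$. For $j\ge2$, its $j$th round is the union of the optimal rounds that finish in $(\theta^{i+j-1},\theta^{i+j}]$. Uniting rounds does not increase their total cost, so $Y$ fits level $i$. Also $S_j(Y)=S^*(\theta^{i+j})$. Since $\mathcal L$ is sufficient,
$$F(Y^i)\le\exp(2\eta)\sum_j\lambda_jf_{i+j}.$$
Now $\sum_j\lambda_j\theta^{-j}=\eta L+2$, and therefore
$$\sum_{r=0}^{L-1}U_r\le\exp(2\eta)\,\theta\,(\eta L+2)\sum_l\theta^lf_l\le \exp(2\eta)\,\theta^2\Bigl(L+\frac2\eta\Bigr)\mathrm{OPT}.$$
As $\eta L=1/\eta$, the average of the $U_r$ is at most $\exp(2\eta)\theta^2(1+2\eta)\,\mathrm{OPT}$. This factor is at most $\exp(6\eta)\le\exp(\varepsilon/2)\le1+\varepsilon$. □

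## 5 COMPUTING A SUFFICIENT LIST

We first translate plans into labellings of a tree.

**Definition 4.** *A* labelling problem *consists of a tree with $N\ge1$ edges and maximum degree at most three. Each vertex has at most $B$* labels, *and each edge has at most $B$* options. *An option names a label for each end of its edge, and it has a vector in $\mathbb R_{\ge0}^d$ and a value in $[-\infty,\infty)$. A* solution *$y$ chooses one option for each edge so that the options agree at every vertex. We write $\mathrm{vec}(y)$ and $\mathrm{val}(y)$ for the sums of the chosen vectors and values.*

We use the $\ell_1$ norm and abbreviate $\|\mathrm{vec}(y)\|$ to $\|y\|$. Since the vectors are non-negative, $\|y\|$ is the sum of the norms of the chosen options. The parameters $B$ and $d$, and the accuracy $\delta\in(0,1]$ used below, are treated as constants.

**Lemma 3.** *In $O(n)$ time we can build a tree with labels and options whose solutions represent exactly the plans, possibly with repetitions. Here $N=O(n)$, and $B$ depends only on $k$ and $L$. Each node $v$ is charged to one edge, whose option determines $J_v=\{j: v\in Y_j\}$.*

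*Proof.* A tree decomposition of width $k$ can be found in linear time for fixed $k$ (Bodlaender, 1996). We may assume that it has $O(n)$ bags $V_t$, an empty root bag, and at most two children per bag.

A *state* of $t$ consists of a set $A_t\subseteq V_t$, a linear order on $A_t$, and a set $D_t\subseteq A_t$. A family of states is *consistent* if the following hold for every $t$.

1. The state of $t$ and that of each child agree on the membership and order of their common nodes.
2. If $v\in A_t$ is an AND node, then each predecessor of $v$ in $V_t$ is in $A_t$ and comes before $v$.
3. A node $v\in A_t$ is in $D_t$ exactly when a predecessor comes before it in $A_t$, or $v\in D_{t'}$ for a child $t'$.
4. If $v\in A_t$ is an OR node and $V_t$ is the topmost bag containing $v$, then $v\in D_t$.

An accessible set gives a consistent family by restricting its order to the bags. Conversely, given a consistent family, put $X=\bigcup_tA_t$. By condition 1, $A_t=X\cap V_t$. We order $X$ by visiting the bags from the root down. The nodes of $A_t$ seen earlier lie in the parent bag and are already in the right order, so the new nodes can be inserted. Every arc lies within a bag, so conditions 2–4 show that the resulting order makes $X$ accessible.

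A label of $t$ records, for each of the $L$ rounds, states of $t$ and its children that satisfy conditions 1–4 at $t$. An option for the edge above $t$ is a pair of labels that record the same states for $t$. We charge $v$ to the edge above its topmost bag. □

Consequently every quantity of the form $\sum_vg_v(J_v)$ is a sum over the chosen options. This includes $w(S_j)$, $|R\setminus S_j|$, and
$$T_j=\sum_v\Bigl(a_v\min\{1,|J_v\cap\{1,\dots,j\}|\}+b_v\,|J_v\cap\{1,\dots,j\}|\Bigr).$$

Next we decompose the tree. Two edges $uv$ and $vx$ are *mergeable* if $v$ has degree two or $x$ is a leaf. They are replaced by the edge $ux$ in the first case, and otherwise by $uv$. Pairs with no edge in common can be merged one after another.

**Lemma 4.** *A tree with $N\ge2$ edges and maximum degree at most three has at least $N/40$ disjoint mergeable pairs. They can be found in $O(N)$ time.*

*Proof.* More than half of the vertices have degree at most two, and each of them meets an edge that belongs to a mergeable pair. So there are at least $N/4$ such edges. Choose a maximal family of disjoint mergeable pairs greedily. Each such edge is in a chosen pair or adjacent to one, and a chosen pair accounts for at most ten edges. □

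Apply Lemma 4 in stages $h=1,2,\dots$ until one edge remains. Every edge that occurs represents a subtree of the original tree, which we call a *piece*. A piece meets the other edges only at its two ends. The pieces form a binary hierarchy of height $O(\lg N)$, and at most $N(39/40)^{h-1}$ of them are created in stage $h$. Original edges have stage $0$.

A *partial solution* on a piece chooses agreeing options for its edges, and its *end labels* are the labels at the two ends. We store it as a record containing its sums and pointers to the two partial solutions from which it was formed. Records are never overwritten.

**Lemma 5.** *Suppose that every nonzero option vector has norm greater than $1$, and let $W\ge1$ be an integer. In $O(NW)$ time we can compute lists $\mathcal L^1,\dots,\mathcal L^W$ of $O(1)$ solutions each, with the following property. For every solution $y$ with $\|y\|\le2^e$, some $y'\in\mathcal L^e$ has $\mathrm{val}(y')\le\mathrm{val}(y)$ and $\|\mathrm{vec}(y')-\mathrm{vec}(y)\|\le\delta2^e$.*

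*Proof.* Put $\delta_h=\delta/(16h^2)$ and $E_h=4(\delta_1+\dots+\delta_h)\le\delta/2$. For every piece $P$ of stage $h$ and every integer $e\le W$, we build a list $\mathcal L_P^e$ with this invariant: each partial solution $y$ on $P$ with $\|y\|\le2^e$ has a representative $y'\in\mathcal L_P^e$ with the same end labels, no greater value, and
$$\|\mathrm{vec}(y')-\mathrm{vec}(y)\|\le E_h\max\{\|y\|,2^{e-1}\}.\tag{2}$$

For an original edge we list all options. Now let $P$ be formed from $P_1$ and $P_2$. If $e\le0$, then $y$ has vector zero. One list serves for all such $e$. It holds a partial solution of vector zero and least value for each pair of end labels, and it is computed exactly from the corresponding lists of $P_1$ and $P_2$.

For $e\ge1$, put $\kappa_h=\lceil\lg(1/\delta_h)\rceil$. Form all agreeing pairs from $\mathcal L_{P_1}^{e_1}\times\mathcal L_{P_2}^{e_2}$ with $e-\kappa_h\le e_1,e_2\le e$, and discard those of norm greater than $2^{e+1}$. Divide $\mathbb R^d$ into cubes of side $\delta_h2^e/d$. For each cube and each pair of end labels, keep one pair of least value.

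To prove the invariant, split $y$ into $y_1$ and $y_2$, and put $\mu=\max\{\|y\|,2^{e-1}\}$. Let $e_i$ be the least integer in $[e-\kappa_h,e]$ with $\|y_i\|\le2^{e_i}$. Either $\|y_i\|>2^{e_i-1}$ or $e_i=e-\kappa_h$, so
$$\max\{\|y_i\|,2^{e_i-1}\}\le\|y_i\|+\delta_h2^{e-1}.$$
The representatives of $y_1$ and $y_2$ therefore form an agreeing pair of no greater value and with error at most
$$E_{h-1}\bigl(\|y\|+\delta_h2^e\bigr)\le(E_{h-1}+2\delta_h)\,\mu.$$
This pair has norm at most $2^{e+1}$ and is not discarded. Replacing it by the entry kept for its cube adds an error of at most $\delta_h2^e\le2\delta_h\mu$. This proves (2).

A list of stage $h$ has $O(h^{2d})$ entries and takes $O(h^{4d+2})$ time to build. The total time is
$$O\Bigl(NW\sum_{h\ge1}(39/40)^{h-1}h^{4d+2}\Bigr)=O(NW).$$
Finally, in the lists for the whole tree, keep among the entries of norm at most $2^{e+1}$ one of least value in each cube of side $\delta2^e/(2d)$. This leaves $O(1)$ entries and adds an error of at most $\delta2^e/2$. □

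To remove the dependence on $W$, we first show that few exponents matter.

**Lemma 6.** *In $O(N\lg N)$ time we can find at most $BN$* critical exponents *such that every solution $y$ with $\|y\|>0$ satisfies $\|y\|\le2^e<4\|y\|$ for a critical $e$.*

*Proof.* Sort the positive norms of all options as $x_1\le x_2\le\cdots$. Put $\sigma_j=x_1+\dots+x_j$ and take the exponents $\lceil\lg\sigma_j\rceil$. Given $y$, let $j$ be least with $\sigma_j\ge\|y\|$. Then $\|y\|>\sigma_{j-1}$, so $y$ uses an option of index at least $j$, and $\|y\|\ge x_j$. Hence $\|y\|\le\sigma_j<2\|y\|$. □

**Proposition 1.** *For any labelling problem we can compute, in $O(N\lg N)$ time, a list of $O(N)$ solutions with the following property. For every solution $y$, some listed $y'$ has*
$$\mathrm{val}(y')\le\mathrm{val}(y)\quad\text{and}\quad\|\mathrm{vec}(y')-\mathrm{vec}(y)\|\le\delta\|y\|.$$

*Proof.* Put $\delta'=\delta/12$ and $W=\lceil\lg(N/\delta')\rceil$. *Window* $q\in\mathbb Z$ consists of the exponents in $(qW,(q+1)W]$. In this window an option is *light* if its norm is at most $2^{(q-1)W}$, *heavy* if its norm exceeds $2^{(q+1)W}$, and *medium* otherwise. The *window problem* is obtained by deleting the heavy options and replacing the vectors of the light ones by zero.

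*The list.* For each window containing a critical exponent, we apply Lemma 5 to the window problem, with vectors divided by $2^{(q-1)W}$ and parameters $\delta'$ and $2W$. We output the lists belonging to the critical exponents of that window. We also output a solution of least value among those of vector zero, if there is one. This gives $O(N)$ solutions.

Let $\|y\|>0$, let $e$ be its critical exponent from Lemma 6, and let $q$ be the window of $e$. Then $y$ uses no heavy option. Zeroing the light vectors does not increase its norm, and it changes the vector of any solution by at most
$$N2^{(q-1)W}\le\delta'2^{qW}\le\delta'2^e.$$
So some output solution has no greater value than $y$, and its true vector is within $3\delta'2^e\le\delta\|y\|$ of $\mathrm{vec}(y)$.

*The running time.* Call an edge *active* in window $q$ if it has a medium option, and let $N_q$ be the number of active edges. An option is medium in at most two windows, so $\sum_qN_q\le2BN$. Before applying Lemma 5, we shrink each window problem to $O(N_q+1)$ edges.

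Build the hierarchy of pieces once, and visit the windows in increasing order. For every piece and every pair of end labels, maintain a partial solution of least value that uses only light options. Initially only options of vector zero count as light, which also yields the zero solution above. Each other option becomes light at most once, and then the $O(\lg N)$ pieces containing its edge are updated in constant time each. All updates together take $O(N\lg N)$ time.

In window $q$, mark the pieces that contain an active edge. There are $O(N_q\lg N+1)$ maximal unmarked pieces, and they have only light and heavy options. Replace each of them by one *passive* edge between its ends, whose options are the maintained partial solutions with vector zero. Together with the active edges, the passive edges form a tree of maximum degree at most three.

While this tree has $N'>80(N_q+1)$ edges, Lemma 4 gives at least $N'/40-N_q\ge N'/80$ disjoint mergeable pairs of passive edges. Merge them, keeping an option of least value for each pair of end labels. The size decreases geometrically, so this takes $O((N_q+1)\lg N)$ time.

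Every solution of the shrunken problem is a solution of the window problem. Conversely, every solution of the window problem has a counterpart in the shrunken one with the same vector and no greater value. We may therefore apply Lemma 5 to the shrunken problem, which has at most $B^2$ options per edge. This takes $O((N_q+1)W)$ time. At most $BN$ windows are visited, so the total is $O(N\lg N)$. □

We can now prove the main result.

**Theorem 1.** *Fix $\varepsilon>0$ and $k$. In models (S) and (M), on access graphs of treewidth at most $k$, Algorithm 1 returns a strategy with ECR at most $(1+\varepsilon)\,\mathrm{OPT}$ in $O(n\lg n)$ time.*

*Proof.* Call a set function *affine* if it is a constant plus a sum over the elements of the set. We first find a family $\mathcal G$ of $O(1)$ affine functions with
$$\varphi(S)\le\min_{g\in\mathcal G}g(S)\le\exp(\eta)\,\varphi(S)\quad\text{for all }S.\tag{3}$$

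In model (S), the minimum of $1-w(S)$ and $|R\setminus S|$ equals $\varphi(S)$.

In model (M), let $\psi(x)=1-\exp(-x)$, and let $\ell_t$ be its tangent at $t$. Take $|R\setminus S|$, the constant $1$, and the functions $\ell_t(w_0+w(V\setminus S))$ for $t=0,\eta,2\eta,\dots,m$. Concavity of $\psi$ gives the left inequality in (3). For $t\le x\le t+\eta$ we have
$$\psi(x)\ge\psi(t)+\exp(-\eta)\psi'(t)(x-t)\ge\exp(-\eta)\,\ell_t(x).$$
For $x\ge m$ we have $\psi(x)\ge1-1/(m+1)\ge\exp(-\eta)$. This gives the right inequality.

For each tuple $(g_1,\dots,g_L)\in\mathcal G^L$, apply Proposition 1 to the problem of Lemma 3. Use the vector $(T_1,\dots,T_L)$, the value $\sum_j\lambda_jg_j(S_j)$ without its constant term, and $\delta=\eta/(L\theta^L)$. Let $\mathcal L$ be the union of the resulting lists. Each record also carries the true sums $T_j$, $w(S_j)$ and $|R\setminus S_j|$, so the scores are known.

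Let $Y$ fit level $i$. Choose each $g_j$ to attain the minimum in (3) at $S_j(Y)$, and let $Y'$ be the plan that Proposition 1 lists for $Y$. The vector of $Y$ has norm at most $L\theta^{i+L}$, so
$$T_j(Y')\le\theta^{i+j}+\eta\theta^i\le\theta^{i+1+j}.$$
Furthermore,
$$F(Y')\le\sum_j\lambda_jg_j(S_j(Y'))\le\sum_j\lambda_jg_j(S_j(Y))\le\exp(\eta)F(Y).$$
Thus $\mathcal L$ is sufficient. It has $O(n)$ plans and is found in $O(n\lg n)$ time. Lemmas 1 and 2 complete the proof. □

*Remark.* The strategy is returned as a sequence of records, each of which can be expanded into its plan in $O(n)$ time. We can also find the first round containing each node within the time bound. Give each returned record its position in the strategy, and pass the least position along the pointers, from newer records to older ones. For a tree cluster model this yields the explicit grouping of the actions between tests.

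## 6 THE SERIES TESTING MODEL

In model (T) the function $\varphi$ is convex in $w(S)$, so tangents no longer bound it from above. Instead we put the weights into the vector. Let $\Gamma$ be the ratio of the largest to the smallest positive cost.

**Theorem 2.** *Fix $\varepsilon>0$ and $k$. In model (T), on access graphs of treewidth at most $k$, a strategy with ECR at most $(1+\varepsilon)\,\mathrm{OPT}$ can be computed in $O(n\lg n\cdot\min\{n,\lg(n\Gamma)\})$ time.*

*Proof.* Choose a constant $H$ with $\exp(-H)\sum_j\lambda_j\le\eta\lambda_1$. Extend the options of Lemma 3 so that they also choose which of their charged nodes are *marked*. Let $x_j$ be the sum of $\min\{w_v,H\}$ over the marked nodes in $S_j\setminus S_1$.

Apply Lemma 6 to the vectors $(T_1,\dots,T_L)$. It gives $O(\min\{n,\lg(n\Gamma)\})$ distinct critical exponents. For each such $e$ and each $z\in\{1,\dots,L+1\}$, apply Proposition 1 with the vector
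$$(T_1/2^e,\dots,T_L/2^e,\;x_1,\dots,x_L),$$
the value $-w(S_1)$, and $\delta=\eta/(4L\theta^L(1+2HL))$. If $z\le L$, first delete the options that leave a required node outside $S_z$.

Collect all the resulting plans, and add the plan whose only nonempty round is its first, consisting of the largest accessible set of cost-free nodes. This last plan has least score among the plans of zero cost. We show that the list is sufficient.

Let $Y$ have positive cost and fit level $i$. Let $e$ be its critical exponent, so $\sum_jT_j(Y)\le2^e<4L\theta^{i+L}$. Let $z$ be the first index with $R\subseteq S_z(Y)$, or $L+1$ if there is none. Go through $S_L(Y)\setminus S_1(Y)$ in order of first round, marking nodes as long as the running total of $\min\{w_v,H\}$ is below $H$. Then $x_j(Y)\le2H$, and for each $j$ either $x_j(Y)\ge H$ or $x_j(Y)=w(S_j(Y)\setminus S_1(Y))$.

The vector of $Y$ has norm at most $1+2HL$. The plan $Y'$ listed for it therefore differs by at most $\eta/(4L\theta^L)$ in every coordinate. It follows that $T_j(Y')\le T_j(Y)+\eta\theta^i$, so $Y'$ fits level $i+1$. It also follows that $x_j(Y')\ge x_j(Y)-\eta$. Since $w(S_1(Y'))\ge w(S_1(Y))$, we obtain for $j<z$
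$$\varphi(S_j(Y'))\le\exp\bigl(-w(S_1(Y'))-x_j(Y')\bigr)\le\exp(\eta)\bigl[\varphi(S_j(Y))+\exp(-H)\,\varphi(S_1(Y))\bigr].$$
For $j\ge z$ we have $\varphi(S_j(Y'))=0$. By the choice of $H$, $F(Y')\le\exp(\eta)(1+\eta)F(Y)\le\exp(2\eta)F(Y)$. Lemmas 1 and 2 now apply. □

The tree costs of Harris et al. (2025) are the special case of a tree with $a=0$.

## 7 HARDNESS AT TREEWIDTH TWO

We now show that the tree cannot be replaced by a graph of treewidth two in the exact theorem of Ottosen and Jensen, unless P = NP.

**Theorem 3.** *Finding an optimal strategy in model (S) is strongly NP-hard on acyclic access graphs of treewidth two, even if $b=0$ and the actions are independent. Hence there is no fully polynomial approximation scheme unless P = NP.*

*Proof.* We reduce from unweighted Max Cut, which is NP-hard (Garey et al., 1976). Let the graph have $p$ vertices and $q\ge1$ edges, numbered from $0$. Put
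$$\Delta=(8q)^2(4q+1)+1,\qquad\Omega=8qp(\Delta+1)+\Delta.$$

The root is cost-free, all other nodes are OR nodes, and all costs are first-time costs. For each vertex $u$, create two *doors* $\mathcal K_{u,0}$ and $\mathcal K_{u,1}$ of cost $\Delta$ below the root. Add an action $\alpha_u$ of cost $1$ and weight $\Omega$ that can be reached from either door.

Edge number $c$ owns the *slots* $\sigma=4c+1,\dots,4c+4$. For $x\in\{0,1\}$, put $\gamma_\sigma(x)=x$ in its first and fourth slots, and $\gamma_\sigma(x)=1-x$ in the other two. For each of these slots and each end $u$ of the edge, create an action $\beta_{\sigma,u}$ of cost $\sigma$ and weight $1$. It has two predecessors of its own, one for each $x$: a cluster of cost $\gamma_\sigma(x)$ below $\mathcal K_{u,x}$.

The part belonging to $u$ consists of internally disjoint paths between its two doors, and different parts share only the root. So the treewidth is two. Let $R$ be the set of actions, and normalize the weights to sum to one. Up to this normalization, the ECR is the weighted sum of the times at which the actions are reached. Since $b=0$, splitting rounds delays no action, so we may assume that nodes are added one at a time.

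For $x\in\{0,1\}^p$, consider $8q$ jobs with durations $\sigma+\gamma_\sigma(x_u)$, one for each $\beta_{\sigma,u}$. Let $G(x)<\Delta$ be their least sum of completion times. Open the door $\mathcal K_{u,x_u}$ and perform $\alpha_u$ for each $u$ in turn, and then perform the $\beta$-actions in the best order. This costs $A+G(x)$, where
$$A=\Omega(\Delta+1)\,p(p+1)/2+8qp(\Delta+1).$$

In any strategy, the $l$th $\alpha$-action is reached no earlier than time $l(\Delta+1)$. There are three cases.

- Some $\beta$-action precedes the last $\alpha$-action. That action is delayed by at least $1$, so the cost is at least $\Omega(\Delta+1)p(p+1)/2+\Omega=A+\Delta$.
- All $\alpha$-actions come first, and both doors of some vertex precede the last $\beta$-action. The cost is again at least $A+\Delta$.
- Otherwise exactly one door of each vertex precedes the last $\beta$-action. These doors define an $x$, and the cost is at least $A+G(x)$.

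Hence the optimum is $A+\min_xG(x)$.

Shortest-first order is optimal for the jobs, so $G(x)$ is the sum of all durations plus the sum, over all pairs of jobs, of the smaller duration. A job in a lower slot is never longer than one in a higher slot. Apart from the pair within its own slot, a job in slot $\sigma$ is therefore counted $1+2(4q-\sigma)$ times.

This coefficient is affine in $\sigma$, and $x_u$ enters the four slots of an edge with signs $+,-,-,+$. These terms cancel. The pairs within the slots of an edge $uv$ contribute a constant plus
$$2\min\{x_u,x_v\}+2\min\{1-x_u,1-x_v\},$$
which is $2$ if $x_u=x_v$ and $0$ otherwise. Thus $G(x)$ is a constant minus twice the size of the cut defined by $x$. Before normalization, all numbers in the construction are polynomially bounded integers, which proves both claims. □

## 8 CONCLUSION

For every fixed accuracy, troubleshooting with cost clusters can be approximated in $O(n\lg n)$ time without inside information, without a free test, with multiple faults, and on any access graph of bounded treewidth. With $b=0$, Theorem 1 also covers expanding search and single-machine weighted completion time under precedence constraints, whenever the underlying graph has bounded treewidth.

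Unless P = NP, the dependence on $1/\varepsilon$ cannot be made polynomial, by Theorem 3. Nor can the restriction on the graph simply be dropped, since the model contains min-sum set cover, which is NP-hard to approximate within any factor below 4 (Feige et al., 2004).

The hidden constant in our bound is exponential in a polynomial of $k$ and $1/\varepsilon$, so the exact algorithm remains preferable where it applies. Finding a practical scheme, and allowing questions as well as actions, remain open.

## REFERENCES

Bodlaender, H. L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing* 25.

Feige, U., Lovász, L., and Tetali, P. (2004). Approximating min sum set cover. *Algorithmica* 40.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science* 1.

Griesbach, S. M., Hommelsheim, F., Klimm, M., and Schewior, K. (2023). Improved approximation algorithms for the expanding search problem. arXiv:2301.03638.

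Happach, F., Hellerstein, L., and Lidbetter, T. (2022). A general framework for approximating min sum ordering problems. *INFORMS Journal on Computing* 34.

Harris, B., Nagarajan, V., and Tan, R. (2025). Sequential testing with subadditive costs. arXiv:2501.18010.

Kadane, J. B., and Simon, H. A. (1977). Optimal strategies for a class of constrained sequential problems. *Annals of Statistics* 5.

Lampis, M. (2014). Parameterized approximation schemes using graph widths. *ICALP*. arXiv:1311.2466.

Langseth, H., and Jensen, F. V. (2001). Heuristics for two extensions of basic troubleshooting. *SCAI*.

Lawler, E. L. (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics* 2.

Lín, V. (2011). Extensions of decision-theoretic troubleshooting: cost clusters and precedence constraints. *ECSQARU*.

Lín, V. (2015). Scheduling results applicable to decision-theoretic troubleshooting. *International Journal of Approximate Reasoning*.

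Miller, G. L., and Reif, J. H. (1985). Parallel tree contraction and its application. *FOCS*.

Ottosen, T. J., and Jensen, F. V. (2010). The cost of troubleshooting cost clusters with inside information. *UAI*.

Papadimitriou, C. H., and Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. *FOCS*.

Segev, D., and Shaposhnik, Y. (2022). A polynomial-time approximation scheme for sequential batch testing of series systems. *Operations Research* 70.

Sitters, R. (2014). Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SODA*. arXiv:1307.4289.

Skachkov, D., and Dorn, Y. (2026). An efficient polynomial-time approximation scheme for the weighted Euclidean minimum latency problem in fixed dimension. arXiv:2611.15425.
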